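# Loss Values Help in Online Convex Optimization: Minimax Small-Loss Regret under $\ell_p$ Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small-loss bounds for online convex optimization (OCO) depend on the comparator's total loss. We ask how the horizon-independent regret depends on the way this loss is spread over the rounds. Consider nonnegative convex Lipschitz losses on the $d$-dimensional Euclidean unit ball, and suppose that the $p$th powers of the comparator's losses sum to at most $b$. If the learner observes a subgradient and the loss value, the minimax regret is $\Theta_p(\sqrt d+d^{p/4}\sqrt b)$ for every $0<p<2$. If it observes only the subgradient, the minimax regret is $\Theta_p(\sqrt d+d^{\max\{p,1\}/4}\sqrt b)$. For $p\ge2$ and $b>0$, it is infinite even with full feedback. Thus the case $p=1$, settled by Sakaue (2026) without loss values, is exactly where loss values stop helping. When the comparator has nonzero loss in at most $b$ rounds, they reduce the regret from $\Theta(\sqrt d+d^{1/4}\sqrt b)$ to $O(\sqrt d+\sqrt b\log(\mathrm ed))$. Our algorithms follow the regularized leader over probability measures, with a regularizer built from the mutual information of Gaussian channels with optimized noise covariances.

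## 1 Introduction

In each round $t$ of online convex optimization (OCO) on the Euclidean unit ball $\mathbb B\subset\mathbb R^d$, a learner plays $w_t\in\mathbb B$ and incurs a convex loss $f_t(w_t)$. We take the losses to be nonnegative and $1$-Lipschitz. The *regret* against a comparator $u\in\mathbb B$ is
$$R_T(u):=\sum_{t=1}^T\bigl(f_t(w_t)-f_t(u)\bigr).$$

Sakaue (2026) determined the minimax regret, uniformly over the horizon $T$, against comparators of total loss at most $b$. It is $\Theta(\sqrt d+d^{1/4}\sqrt b)$. The upper bound uses only one subgradient per round, while the lower bound allows the learner to see all of $f_t$. Under this budget, therefore, loss values improve the regret by at most a constant factor.

The total loss does not distinguish a comparator that fails badly in a few rounds from one that is slightly off in many. The first situation arises with outliers and the second with a mildly misspecified model. To tell them apart, we define
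$$L_{p,T}(u):=\sum_{t=1}^Tf_t(u)^p\qquad(p\ge0).$$
We set $0^0:=0$, so that $L_{0,T}(u)$ counts the rounds in which $u$ has nonzero loss. We ask for the minimax regret under the budget $L_{p,T}(u)\le b$, and whether subgradients still suffice to attain it.

### 1.1 Contributions

Our first result concerns *value feedback*, where the learner observes $f_t(w_t)$ together with a subgradient $g_t\in\partial f_t(w_t)$. Put
$$A_p:=\min\{p^{-3/2},\log(\mathrm ed)\}\quad(0<p\le1)\qquad\text{and}\qquad A_0:=\log(\mathrm ed).$$

**Theorem 1.** *There is a deterministic learner with value feedback, given only $d$, that satisfies, simultaneously for all $u\in\mathbb B$, $T\ge1$, and $p\in[0,1]$,*
$$R_T(u)\lesssim\sqrt d+A_p\,d^{p/4}\sqrt{L_{p,T}(u)}.$$

For $p\ge1$, subgradients suffice. Let $N_{p,T}(u):=\sum_{t=1}^T[\langle g_t,u-w_t\rangle]_+^p$. Convexity gives $\langle g_t,u-w_t\rangle\le f_t(u)-\min_{\mathbb B}f_t$, and hence $N_{p,T}(u)\le L_{p,T}(u)$.

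**Theorem 2.** *For every $p\in[1,2)$ and $b>0$, there is a deterministic learner that observes only the vectors $g_t$ and satisfies, for all inputs with $\|g_t\|_2\le1$, all $u\in\mathbb B$, and all $T\ge1$,*
$$\sum_{t=1}^T\langle g_t,w_t-u\rangle\lesssim_p\sqrt d+d^{p/4}\Bigl(\sqrt b+\frac{N_{p,T}(u)}{\sqrt b}\Bigr).$$

For subgradient inputs, the left-hand side is at least $R_T(u)$. Let $R^\star_{\rm sub}\ge R^\star_{\rm val}\ge R^\star_{\rm full}$ denote the minimax regrets under the budget $L_{p,T}(u)\le b$ with subgradient, value, and full feedback (see Section 2.1).

**Theorem 3.** *The following hold for all $d\ge1$ and $b\ge0$.*

1. *If $0\le p<2$, then $R^\star_{\rm full}\gtrsim\sqrt d+d^{p/4}\sqrt b$. If $p=0$, then also $R^\star_{\rm full}\gtrsim\sqrt{b\log d}$.*
2. *If $0\le p\le1$, then $R^\star_{\rm sub}\gtrsim\sqrt d+d^{1/4}\sqrt b$.*
3. *If $p\ge2$ and $b>0$, then $R^\star_{\rm full}=\infty$.*

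Appendix A proves Theorem 3. Part 1 uses the instances of Sakaue (2026), while part 2 needs a new construction. Since $L_{1,T}\le2L_{p,T}$ for $p\le1$, Theorem 2 at $p=1$ matches part 2. Table 1 collects the resulting rates. For example, against a comparator that errs in $d$ rounds, the minimax regret is $\Theta(d^{3/4})$ without loss values and $O(\sqrt d\log(\mathrm ed))$ with them.

**Table 1.** Minimax regret on $\mathbb B$, over all horizons, under the budget $L_{p,T}(u)\le b$ with $b>0$.

| Exponent | Subgradient feedback | Value or full feedback |
|---|---|---|
| $p=0$ | $\Theta(\sqrt d+d^{1/4}\sqrt b)$ | $\Omega(\sqrt d+\sqrt{b\log(\mathrm ed)})$ and $O(\sqrt d+\sqrt b\log(\mathrm ed))$ |
| $0<p<1$ | $\Theta(\sqrt d+d^{1/4}\sqrt b)$ | $\Theta_p(\sqrt d+d^{p/4}\sqrt b)$ |
| $p=1$ (Sakaue, 2026) | $\Theta(\sqrt d+d^{1/4}\sqrt b)$ | $\Theta(\sqrt d+d^{1/4}\sqrt b)$ |
| $1<p<2$ | $\Theta_p(\sqrt d+d^{p/4}\sqrt b)$ | $\Theta_p(\sqrt d+d^{p/4}\sqrt b)$ |
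| $p\ge2$ | $\infty$ | $\infty$ |

**Method.** We run follow-the-regularized-leader (FTRL) over probability measures on $\mathbb B$ and play the mean. At each scale, the regularizer measures the information that a noisy observation carries about a random point of $\mathbb B$. With a fixed noise covariance, the Gaussian tails would leave a small error in every round, and these errors would accumulate with $T$. We instead optimize the covariance under a trace penalty. Its optimality condition makes the noise small in every direction in which the measure is already well resolved, and this absorbs the tails (Section 3).

**Applications.** Theorem 1 bounds the regret of online absolute-loss regression with $b$ outliers by $O(\sqrt d+\sqrt b\log(\mathrm ed))$, and it gives a corresponding rate for stochastic convex optimization. In online inverse linear optimization, Theorem 2 gives bounded regret relative to the user's actions whenever the user's shortfalls are $p$-summable for a known $p<2$. See Section 5.

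**Scope.** Three questions remain open.

- A factor $\sqrt{\log(\mathrm ed)}$ separates our bounds at $p=0$.
- Our learners optimize over measures, and we give no polynomial-time implementation.
- Part 2 of Theorem 3 uses the protocol of Sakaue (2026), in which the environment sees the current prediction. Against a deterministic learner, the losses can be fixed in advance. We do not settle the case of a randomized learner facing an oblivious environment.

The tuning to $b$ in Theorem 2, in contrast, cannot be removed for $p>1$ (Appendix A.4).

### 1.2 Related Work

The closest work is Sakaue (2026), which treats $p=1$ on general domains, with a polynomial-time algorithm on the ball. On the ball, our Theorem 1 contains that bound for $R_T(u)$ as the case $p=1$, and improves it by a factor of up to $d^{1/4}/\log(\mathrm ed)$. We use the recursive mixture from that paper to adapt to unknown budgets. Dimension-free small-loss bounds are known for smooth losses (Srebro et al., 2010) and linear losses (Mayo, 2026).

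For error-free feedback, the rate $\sqrt d$ is attained in the cutting-plane game by Gupta et al. (2026) and Zhou (2026), and in contextual search by Cosson et al. (2026). Tracking a power of a matrix through its trace under rank-one updates, as we do in Lemma 7, follows Cai et al. (2026) and Zhou (2026). Liu et al. (2021, Section 6) contrast comparison feedback with full feedback for general hypothesis classes. Our separation concerns OCO on the ball.

Second-order bounds depend on squared excess losses (van Erven et al., 2021) or on the comparator's squared linear losses (Chen et al., 2021). They correspond to $p=2$ and carry a factor of order $\sqrt{d\log T}$. Part 3 of Theorem 3 shows that some dependence on $T$ is necessary under our budget at this exponent.

Several of our ingredients are known. Chaining is used in online learning by Gaillard and Gerchinovitz (2015). Chained mutual information is due to Asadi et al. (2018), and Asadi and Abbe (2020) turn it into a multiscale regularizer. The link between information and estimation error in Gaussian channels is that of Guo et al. (2005), and Lemma 9 adapts the thresholding argument of Donoho and Johnstone (1994). We also use correction terms in the losses (Steinhardt and Liang, 2014) and truncated linear minorants (Asi and Duchi, 2019). To our knowledge, optimizing the noise covariance to make such a chaining bound independent of $T$ is new.

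## 2 Preliminaries

**Notation.** We write $[x]_+:=\max\{x,0\}$, and $\mathrm I(\cdot\,;\cdot)$ denotes mutual information. Logarithms are natural. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, except for dependence on their subscripts. Let $\mathcal P$ be the set of Borel probability measures on $\mathbb B$, which is compact in the weak topology. An affine function $a(w)=\langle g,w\rangle+c$ is *admissible* if $\|g\|_2\le1$.

### 2.1 Online Learning Protocol

In round $t$, the learner plays $w_t\in\mathbb B$. Having seen $w_t$, the environment selects a convex $1$-Lipschitz loss $f_t:\mathbb B\to[0,2]$ and a subgradient $g_t\in\partial f_t(w_t)$ with $\|g_t\|_2\le1$. The learner observes $g_t$ under *subgradient feedback*. It also observes $f_t(w_t)$ under *value feedback*, and all of $f_t$ under *full feedback*.

Any convex $1$-Lipschitz loss takes values in $[0,2]$ once its minimum is subtracted. Our results thus cover shifted losses, for which value feedback means observing $f_t(w_t)-\min_{\mathbb B}f_t$.

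For each feedback model, the minimax regret is the infimum, over randomized learners knowing $d$, $p$, and $b$, of the supremum of $\mathbb ER_T(u)$. The supremum ranges over horizons, environments, and possibly random comparators $u$ with $L_{p,T}(u)\le b$ on every realization.

### 2.2 FTRL over Probability Measures

For $\mu,\nu\in\mathcal P$, write $\bar\mu:=(\mu+\nu)/2$. For a function $\Psi$ on $\mathcal P$ and an affine function $a$, define
$$J_\Psi(\mu,\nu):=\Psi(\bar\mu)-\frac{\Psi(\mu)+\Psi(\nu)}2\qquad\text{and}\qquad W_a(\mu,\nu):=\sup_\chi\int\chi(a)\,d(\mu-\nu),$$
where $\chi$ ranges over $1$-Lipschitz functions on $\mathbb R$.

Let $\Psi:\mathcal P\to[0,\Psi_{\max}]$ be upper semicontinuous. In round $t$, the learner plays the mean $w_t$ of a minimizer $\mu_t$ of
$$F_t(\mu):=\sum_{s<t}\int(a_s+\pi_s)\,d\mu-\Psi(\mu).\tag{1}$$
From its feedback, it then forms an affine function $a_t$ and a continuous *penalty* $\pi_t$ on $\mathbb B$. A minimizer exists because $F_t$ is lower semicontinuous and $\mathcal P$ is compact.

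**Lemma 4.** *Suppose that, for every $t$ and $\nu\in\mathcal P$,*
$$W_{a_t}(\mu_t,\nu)\le2J_\Psi(\mu_t,\nu)+\int\pi_t\,d\nu.\tag{2}$$
*Then $\sum_{t=1}^Ta_t(w_t)\le\Psi_{\max}+\sum_{t=1}^T\bigl(a_t(u)+\pi_t(u)\bigr)$ for all $u\in\mathbb B$ and $T\ge1$.*

*Proof.* Comparing $\mu_t$ with $(\mu_t+\nu)/2$ gives $F_t(\nu)\ge F_t(\mu_t)+2J_\Psi(\mu_t,\nu)$. We also have $\int a_t\,d\nu\ge a_t(w_t)-W_{a_t}(\mu_t,\nu)$. Taking $\nu=\mu_{t+1}$ and using (2) yields
$$F_{t+1}(\mu_{t+1})\ge F_t(\mu_t)+a_t(w_t).$$
Sum over $t$, use $F_1(\mu_1)\ge-\Psi_{\max}$, and compare $\mu_{T+1}$ with the point mass at $u$. ∎

## 3 Information Regularizers on the Ball

We construct regularizers whose concavity in the direction of $a$ becomes stronger as the measures concentrate near the hyperplane $\{a=0\}$. Define
$$\psi(x):=\inf_{0\le p\le1}A_p^2\bigl(\sqrt d\,|x|\bigr)^p.$$
This function is even. On $[0,\infty)$ it is concave, nondecreasing, and bounded by $\sqrt d\,x$, so it is $\sqrt d$-Lipschitz. Since $A_p\ge1$, we also have $\psi(x)\ge x/2$ on $[0,2]$.

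**Theorem 5.** *There are nonnegative upper semicontinuous functions $\Psi^{\rm val}$ and $\Psi^{(p)}$, for $1\le p<2$, with the following properties for all $\mu,\nu\in\mathcal P$ and admissible $a$.*

1. *We have $\sup\Psi^{\rm val}\lesssim1$. If $|a|\le2$ on $\mathbb B$, then*
$$W_a(\mu,\nu)^2\le J_{\Psi^{\rm val}}(\mu,\nu)\int\psi(a)\,d\bar\mu.$$
2. *We have $\sup\Psi^{(p)}\lesssim_pd^{p/2}$ and*
$$W_a(\mu,\nu)^2\le J_{\Psi^{(p)}}(\mu,\nu)\Bigl(\int|a|\,d\bar\mu\Bigr)^p.$$

We prove Theorem 5 in Sections 3.1–3.4. Throughout, fix $\mu$, $\nu$, and an admissible $a$ with slope $g$. Let $S$ be a uniform sign, and let $U$ have conditional law $\mu$ if $S=1$ and $\nu$ otherwise. Thus $U\sim\bar\mu$. With an independent standard Brownian motion $(B_v)_{v\ge0}$, put
$$X:=a(U),\qquad X_v:=X+B_v,\qquad\varepsilon(v):=\mathbb E\operatorname{Var}(X\mid X_v).$$
Estimating $X$ by $X_v$ shows that $\varepsilon(v)\le v$.

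### 3.1 Regularizer at One Scale

For $\rho\in\mathcal P$ and $\Sigma\succeq0$, let $\mathcal I(\rho,\Sigma):=\mathrm I(V;V+\zeta)$, where $V\sim\rho$ and $\zeta\sim\mathcal N(0,\Sigma)$ are independent. For a scale $\sigma>0$ and an exponent $\beta>0$, define
$$\Psi_{\sigma,\beta}(\rho):=\inf_{\Sigma\succeq0}\Bigl\{\mathcal I(\rho,\Sigma)+\frac1{2\beta}\operatorname{tr}\bigl[(\Sigma/\sigma^2)^\beta\bigr]\Bigr\}.\tag{3}$$

**Lemma 6.** *The infimum in (3) is attained, and $\Psi_{\sigma,\beta}$ is upper semicontinuous. For every $n>0$,*
$$0\le\Psi_{\sigma,\beta}\le\frac d2\log\Bigl(1+\frac1{dn}\Bigr)+\frac d{2\beta}\Bigl(\frac n{\sigma^2}\Bigr)^\beta.\tag{4}$$

*Proof.* Mutual information is lower semicontinuous under weak convergence of the joint law, so $\mathcal I(\rho,\cdot)$ is lower semicontinuous. The trace term is continuous and has compact sublevel sets. Hence the infimum is attained.

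Adding a small multiple of $I_d$ to $\Sigma$ cannot increase $\mathcal I$, so the infimum may be restricted to $\Sigma\succ0$. For such $\Sigma$, weak convergence of $\rho$ gives pointwise convergence of the densities of $V+\zeta$ under a common Gaussian envelope. Their entropies then converge by dominated convergence. Thus $\Psi_{\sigma,\beta}$ is an infimum of continuous functions.

For (4), take $\Sigma=nI_d$. The Gaussian maximum-entropy bound gives $\mathcal I(\rho,nI_d)\le\frac12\log\det(I_d+\operatorname{Cov}(\rho)/n)$. Now use $\operatorname{tr}\operatorname{Cov}(\rho)\le1$ and the AM–GM inequality. ∎

The next lemma is the reason for optimizing $\Sigma$. It bounds the noise along $g$ by the estimation error along $g$.

**Lemma 7.** *There is $v\in[0,\sigma^2]$ such that*
$$\mathrm I(S;X_v)\le J_{\Psi_{\sigma,\beta}}(\mu,\nu)\qquad\text{and}\qquad v\,(v/\sigma^2)^\beta\le\varepsilon(v).\tag{5}$$

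*Proof.* Let $\Sigma$ attain (3) for $\bar\mu$. Put $Y:=U+\zeta$ with independent $\zeta\sim\mathcal N(0,\Sigma)$, and put $v:=g^\top\Sigma g$. Then $(S,X,a(Y))$ has the law of $(S,X,X_v)$. Using the same $\Sigma$ in (3) for $\mu$ and $\nu$ gives
$$J_{\Psi_{\sigma,\beta}}(\mu,\nu)\ge\mathrm I(U;Y)-\mathrm I(U;Y\mid S)=\mathrm I(S;Y)\ge\mathrm I(S;X_v).$$

For the second inequality, we perturb $\Sigma$ by making one more observation along $g$. For $\theta>0$, let $X':=X+\xi/\sqrt\theta$ with an independent standard normal $\xi$, and set
$$Y':=Y+\frac\theta{1+\theta v}\bigl(X'-a(Y)\bigr)\Sigma g.$$
Since $X'-a(Y)=\xi/\sqrt\theta-\langle g,\zeta\rangle$, the vector $Y'-U$ is centered Gaussian and independent of $U$. Its covariance is
$$\Sigma_\theta=\Sigma-\frac\theta{1+\theta v}\Sigma gg^\top\Sigma.$$
Data processing, the chain rule, and the Gaussian maximum-entropy bound give
$$\mathcal I(\bar\mu,\Sigma_\theta)-\mathcal I(\bar\mu,\Sigma)\le\mathrm I(U;X'\mid Y)\le\tfrac12\mathbb E\log\bigl(1+\theta\operatorname{Var}(X\mid Y)\bigr)\le\tfrac\theta2\varepsilon(v).$$
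The perturbation acts only on the range of $\Sigma$, where $\Sigma$ is positive definite. Differentiating there gives
$$\operatorname{tr}(\Sigma_\theta^\beta)=\operatorname{tr}(\Sigma^\beta)-\theta\beta\,g^\top\Sigma^{1+\beta}g+o(\theta).$$
Optimality of $\Sigma$ therefore implies $\varepsilon(v)\ge\sigma^{-2\beta}g^\top\Sigma^{1+\beta}g$. Since $\|g\|_2\le1$, Jensen's inequality in an eigenbasis of $\Sigma$ gives $g^\top\Sigma^{1+\beta}g\ge v^{1+\beta}$. This proves (5), and $\varepsilon(v)\le v$ then gives $v\le\sigma^2$. ∎

### 3.2 Chaining across Scales

For $j\in\mathbb Z$, let $\sigma_j:=2^j/\sqrt d$. Given exponents $\beta_j>0$, write $\Psi_j:=\Psi_{\sigma_j,\beta_j}$. Consider weights $c_j>0$ with
$$c_j\le c_{j+1}\le4c_j\qquad\text{and}\qquad\sum_{j\in\mathbb Z}c_j\sup\Psi_j<\infty.\tag{6}$$
The series $\Psi:=\sum_jc_j\Psi_j$ converges uniformly, so $\Psi$ is upper semicontinuous. Let $v_j$ be given by Lemma 7 at scale $j$, and put $\varepsilon_j:=\varepsilon(v_j)$.

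**Lemma 8.** *Under (6), we have $W_a(\mu,\nu)^2\le160\,J_\Psi(\mu,\nu)\sum_j\varepsilon_j/c_j$ whenever the sum is finite.*

*Proof.* Write $J_j:=J_{\Psi_j}(\mu,\nu)$, which is nonnegative by (5). Fix a $1$-Lipschitz $\chi$, and note that $\int\chi(a)\,d(\mu-\nu)=2\mathbb E[S\chi(X)]$. The variables $h_j:=\chi(\mathbb E[X\mid X_{v_j}])$ are uniformly bounded and satisfy $\mathbb E(h_j-\chi(X))^2\le\varepsilon_j$.

For any observation $O$, Pinsker's inequality gives $\mathbb E\bigl(\mathbb E[S\mid O]\bigr)^2\le2\mathrm I(S;O)$. In the pair $(X_{v_j},X_{v_{j+1}})$, one member equals the other plus independent noise. By (5), the pair thus carries information at most $J_j+J_{j+1}$ about $S$. The Cauchy–Schwarz inequality gives
$$\bigl|\mathbb E[S(h_j-h_{j+1})]\bigr|\le2\sqrt{(J_j+J_{j+1})(\varepsilon_j+\varepsilon_{j+1})}.$$
As $j\to-\infty$, we have $\varepsilon_j\le\sigma_j^2\to0$, so $\mathbb E[Sh_j]\to\mathbb E[S\chi(X)]$. As $j\to\infty$, (6) gives $J_j\to0$, so $\mathbb E[Sh_j]\to0$. Telescoping and applying the Cauchy–Schwarz inequality again yields
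$$W_a(\mu,\nu)^2\le16\Bigl(\sum_jc_j(J_j+J_{j+1})\Bigr)\Bigl(\sum_j\frac{\varepsilon_j+\varepsilon_{j+1}}{c_j}\Bigr).$$
By (6), the two sums are at most $2J_\Psi(\mu,\nu)$ and $5\sum_j\varepsilon_j/c_j$. ∎

### 3.3 Estimation Error via Thresholding

We now bound $\varepsilon(v)$ by the size of $X$. The bounds contain no additive tail term, which is what makes the regret independent of $T$.

**Lemma 9.** *Suppose that $v\in[0,\sigma^2]$ satisfies $v(v/\sigma^2)^\beta\le\varepsilon(v)$.*

1. *If $\beta\ge1$, then $\varepsilon(v)\le2\mathbb E\kappa_{\sigma,\beta}(X)$, where $\kappa_{\sigma,\beta}(x):=x^2$ for $|x|\le15\sqrt\beta\,\sigma$ and $\kappa_{\sigma,\beta}(x):=\sigma^2$ otherwise.*
2. *If $1<q<(2+2\beta)/(1+2\beta)$, then $\varepsilon(v)\lesssim_{\beta,q}\sigma^2\min\{1,(\mathbb E|X|/\sigma)^q\}$.*

*Proof.* We may assume $v>0$. For $\tau>0$, estimate $X$ by $X_v\mathbf 1\{|X_v|>2\tau\}$. The absolute error is at most

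- $|X|$, if $|B_v|\le\tau$ and $|X|\le3\tau$;
- $|B_v|$, if $|B_v|\le\tau$ and $|X|>3\tau$;
- $2\tau+|B_v|\le3|B_v|$, if $|B_v|>\tau$.

A standard normal $\xi$ satisfies $\mathbb E[\xi^2\mathrm e^{\xi^2/4}]=2^{3/2}$. Therefore
$$\varepsilon(v)\le\mathbb E\bigl[X^2\mathbf 1\{|X|\le3\tau\}\bigr]+v\Pr(|X|>3\tau)+26v\,\mathrm e^{-\tau^2/(4v)}.$$
Let $\tau_0^2:=16v+4\beta v\log(\sigma^2/v)$. For $\tau\ge\tau_0$, the last term is at most $26\mathrm e^{-4}v(v/\sigma^2)^\beta\le\varepsilon(v)/2$. Hence
$$\varepsilon(v)\le2\mathbb E\bigl[X^2\mathbf 1\{|X|\le3\tau\}\bigr]+2v\Pr(|X|>3\tau)\qquad(\tau\ge\tau_0).\tag{7}$$

If $\beta\ge1$, then $\tau_0\le5\sqrt\beta\,\sigma$. Taking $\tau=5\sqrt\beta\,\sigma$ in (7) proves part 1.

For part 2, rescale so that $\sigma=1$. Since $v\le\tau_0^2$, (7) gives $\varepsilon(v)\le6\tau_0\mathbb E|X|$. The condition on $q$ implies that $\alpha:=(1+\beta)(1-1/q)$ is less than $1/2$. Thus
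$$\tau_0\lesssim_{\beta,q}v^\alpha\le\varepsilon(v)^{1-1/q}.$$
Rearranging gives $\varepsilon(v)\lesssim_{\beta,q}(\mathbb E|X|)^q$. We also have $\varepsilon(v)\le v\le1$. ∎

### 3.4 Choice of Exponents and Weights

In both constructions, taking $n=\sigma_j^2$ in (4) bounds the fine scales by
$$\sup\Psi_j\lesssim d\,(1+|j|+1/\beta_j)\qquad(j<0).\tag{8}$$

*Proof of Theorem 5, part 1.* Put $\ell:=\log(\mathrm ed)$. For $j<0$, take $\beta_j:=1$ and $c_j:=2^{j/2}/d$. For $j\ge0$, take
$$\beta_j:=1+j\qquad\text{and}\qquad c_j:=\frac{4^j\omega_j}d,\qquad\text{where}\quad\omega_j:=\frac1{(1+j)^2}+\frac{2^{-j/\ell}}\ell.$$
These weights satisfy $c_j\le c_{j+1}\le4c_j$. For $j\ge0$, taking $n=\sigma_j^2/4$ in (4) gives $\sup\Psi_j\le3d\,4^{-j}$. Together with (8) and $\sum_{j\ge0}\omega_j\lesssim1$, this gives $\sum_jc_j\sup\Psi_j\lesssim1$.

Write $\kappa_j:=\kappa_{\sigma_j,\beta_j}$. We claim that
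$$\sum_{j\in\mathbb Z}\kappa_j(x)/c_j\lesssim\psi(x)\qquad(|x|\le2).\tag{9}$$
Given (9), Lemma 8 and part 1 of Lemma 9 show that a universal multiple of $\Psi$ serves as $\Psi^{\rm val}$.

To prove (9), we may assume $x\ne0$. Fix $p\in[0,1]$ and put $y:=\sqrt d\,|x|$. We must bound the sum by a universal multiple of $A_p^2y^p$. For $j<0$, we have
$$d\,\kappa_j(x)\lesssim\min\{y^2,4^j\}\le y^p2^{j(2-p)}\le y^p2^j.$$
These scales therefore contribute $O(y^p)$.

For the other scales, let $k$ be the least integer $j\ge0$ with $y\le15\sqrt{1+j}\,2^j$. The summand equals $1/\omega_j\le1/\omega_k$ for $0\le j<k$, and it equals $y^24^{-j}/\omega_j$ for $j\ge k$. Since $\omega_k/\omega_{k+i}\le\max\{(1+i)^2,2^i\}$ for $i\ge0$, we obtain
$$\sum_{j\ge0}\frac{\kappa_j(x)}{c_j}\lesssim\frac{k+y^24^{-k}}{\omega_k}.$$
If $k=0$, then $y\le15$, and the right-hand side is at most $y^2\lesssim y^p$.

If $k\ge1$, then $y^24^{-k}\lesssim k$, and minimality of $k$ gives $2^k\le y\le2\sqrt d$. In particular $k\le\ell$, so $1/\omega_k\le\min\{(1+k)^2,2\ell\}$. The right-hand side is thus $O(\min\{k^3,\ell^2\})$. Finally, $\ell^2\le\ell^2y^p$, and for $p>0$ we have $k^3\lesssim p^{-3}2^{kp}\le p^{-3}y^p$. This proves (9). ∎

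*Proof of Theorem 5, part 2.* At every scale, take $c_j:=\sigma_j^{2-p}$ and $\beta_j:=\beta:=(4-2p)/(3p-2)$. The weights satisfy $c_j\le c_{j+1}\le4c_j$, and the exponent satisfies
$$\frac2{1+\beta}<p<\frac{2+2\beta}{1+2\beta},\tag{10}$$
since both inequalities reduce to $(2-p)^2>0$.

For $j\ge0$, taking $n=4^{j\beta/(1+\beta)}/d$ in (4) gives $\sup\Psi_j\lesssim_pd\,4^{-j\beta/(1+\beta)}$. With (8) and the first inequality in (10), we obtain
$$\sum_jc_j\sup\Psi_j\lesssim_pd^{p/2}\Bigl(\sum_{j<0}(1+|j|)2^{j(2-p)}+\sum_{j\ge0}2^{j(2/(1+\beta)-p)}\Bigr)\lesssim_pd^{p/2}.$$
By the second inequality in (10), we can choose $q>p$ satisfying the condition in part 2 of Lemma 9. With $s:=\mathbb E|X|$, that lemma gives
$$\sum_j\frac{\varepsilon_j}{c_j}\lesssim_p\sum_j\sigma_j^p\min\{1,(s/\sigma_j)^q\}\lesssim_ps^p,$$
since the terms decay geometrically on both sides of $\sigma_j\approx s$. By Lemma 8, a multiple of $\Psi$ depending only on $p$ serves as $\Psi^{(p)}$. ∎

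## 4 Regret Bounds and Adaptation to Unknown Comparator Loss

We now verify condition (2) in each feedback model.

### 4.1 Subgradient Feedback

*Proof of Theorem 2.* Let $\lambda:=d^{-p/4}\sqrt b$. Run (1) with
$$\Psi:=3\Psi^{(1)}+\lambda\Psi^{(p)},\qquad a_t(w):=\langle g_t,w-w_t\rangle,\qquad\pi_t:=\frac4\lambda[a_t]_+^p.$$
Fix $t$ and $\nu$, and take $\mu=\mu_t$. Write $W:=W_{a_t}(\mu,\nu)$ and $x:=\int[a_t]_+\,d\nu$. Since $\int a_t\,d\mu=0$, we have $\int|a_t|\,d\mu=2\int[a_t]_+\,d\mu\le2x+2W$. It follows that
$$\int|a_t|\,d\bar\mu\le2x+3W\le5\max\{x,W\}.$$
If $W\ge x$, Theorem 5 at exponent $1$ gives $W\le5J_{\Psi^{(1)}}(\mu,\nu)$. Otherwise, Theorem 5 at exponent $p$, the AM–GM inequality, and Jensen's inequality give
$$W\le5\sqrt{J_{\Psi^{(p)}}(\mu,\nu)\,x^p}\le2\lambda J_{\Psi^{(p)}}(\mu,\nu)+\frac4\lambda\int[a_t]_+^p\,d\nu.$$
Thus (2) holds in both cases. Lemma 4 yields
$$\sum_{t=1}^T\langle g_t,w_t-u\rangle\lesssim_p\sqrt d+\lambda d^{p/2}+N_{p,T}(u)/\lambda,$$
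which is the claim. ∎

### 4.2 Value Feedback

Value feedback reveals the affine minorant
$$a_t(w):=f_t(w_t)+\langle g_t,w-w_t\rangle,\tag{11}$$
which satisfies $-2\le a_t\le f_t\le2$ on $\mathbb B$. We can therefore center the penalty where this minorant vanishes, rather than at $w_t$. Put $P_T(u):=\sum_{t=1}^T\psi(f_t(u))$.

**Lemma 10.** *Let $\lambda\ge\sqrt d$. Running (1) with $\Psi:=\lambda\Psi^{\rm val}$, the functions (11), and $\pi_t:=\psi(a_t)/\lambda$ gives $R_T(u)\le O(\lambda)+P_T(u)/\lambda$ for all $u\in\mathbb B$ and $T\ge1$.*

*Proof.* Fix $t$ and $\nu$, take $\mu=\mu_t$, and write $W:=W_{a_t}(\mu,\nu)$ and $J:=J_{\Psi^{\rm val}}(\mu,\nu)$. By Theorem 5, the AM–GM inequality, and the $\sqrt d$-Lipschitz property of $\psi$,
$$W\le\lambda J+\frac1{4\lambda}\int\psi(a_t)\,d\bar\mu\le\lambda J+\frac1{4\lambda}\int\psi(a_t)\,d\nu+\frac{\sqrt d}{8\lambda}W.$$
Since $\lambda\ge\sqrt d$, this implies (2). Lemma 4 gives
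$$\sum_{t=1}^Tf_t(w_t)\le O(\lambda)+\sum_{t=1}^T\Bigl(a_t(u)+\frac{\psi(a_t(u))}\lambda\Bigr).$$
The function $x\mapsto x+\psi(x)/\lambda$ is nondecreasing on $\mathbb R$, so we may replace $a_t(u)$ by $f_t(u)$. ∎

### 4.3 Adaptation to Unknown Comparator Loss

We use the recursive mixture of Sakaue (2026, Section 4 and Appendix C.4), with exact weights and range parameter $M=2$. Suppose that each base learner $i\ge0$ supplies predictions $w_t^{(i)}\in\mathbb B$ from round $2^i$ onward. The mixture plays a convex combination $w_t$ of the available predictions and then observes $g_t$. With $r_{t,i}:=\langle g_t,w_t-w_t^{(i)}\rangle$ and $\theta_i:=2^{-i-4}$, it guarantees
$$\sum_{t=2^i}^T\bigl(r_{t,i}-\theta_i|r_{t,i}|\bigr)\lesssim2^i\qquad(i\ge0,\ T\ge2^i).\tag{12}$$
The proof of (12) in that paper uses only $|r_{t,i}|\le M$, so it applies to any base learners.

*Proof of Theorem 1.* After playing $w_t$, form $a_t$ by (11) and put $\widetilde f_t:=[a_t]_+$. This is a fully known convex $1$-Lipschitz loss with $0\le\widetilde f_t\le f_t$. Base learner $i$ runs the algorithm of Lemma 10 on the losses $\widetilde f_t$ for $t\ge2^i$, with $\lambda_i:=\max\{\sqrt d,2^i\}$. Since $\psi$ is nondecreasing on $[0,\infty)$,
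$$\sum_{t=2^i}^T\widetilde f_t(w_t^{(i)})\le L_{1,T}(u)+O(\lambda_i)+P_T(u)/\lambda_i.\tag{13}$$

We have $r_{t,i}\ge f_t(w_t)-\widetilde f_t(w_t^{(i)})$, and $r\mapsto r-\theta_i|r|$ is increasing. Hence
$$r_{t,i}-\theta_i|r_{t,i}|\ge(1-\theta_i)f_t(w_t)-(1+\theta_i)\widetilde f_t(w_t^{(i)}).$$
Sum this inequality and apply (12) and (13). The rounds before $2^i$ cost at most $2^{i+1}$, and $L_{1,T}(u)\le2P_T(u)$. We obtain
$$R_T(u)\lesssim\sqrt d+2^i+2^{-i}P_T(u)$$
for every $i\ge0$; when $2^i>T$, this follows from $R_T(u)\le2T$. Minimizing over $i$ gives $R_T(u)\lesssim\sqrt d+\sqrt{P_T(u)}$. Finally, the definition of $\psi$ gives $P_T(u)\le A_p^2d^{p/2}L_{p,T}(u)$ for every $p\in[0,1]$. ∎

## 5 Applications

### 5.1 Regression with Outliers and Stochastic Optimization

Let $f_t(w):=|\langle\phi_t,w\rangle-y_t|$, where $\phi_t\in\mathbb B$ and $y_t\in[-1,1]$ are revealed after the learner commits to $w_t$. Suppose that $y_t=\langle\phi_t,u\rangle$ in all but $b$ rounds. Theorem 1 at $p=0$ gives
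$$R_T(u)\lesssim\sqrt d+\sqrt b\log(\mathrm ed)$$
for every horizon, without knowledge of $b$. The bound in terms of the total loss gives $\sqrt d+d^{1/4}\sqrt b$ when the outliers have constant size. The same improvement holds for stochastic losses.

**Corollary 11.** *Let $f_1,\dots,f_n$ be independent copies of a random convex $1$-Lipschitz function $f:\mathbb B\to[0,2]$, and let $F:=\mathbb Ef$. The average $\bar w$ of the predictions in Theorem 1 satisfies, for every $u\in\mathbb B$,*
$$\mathbb EF(\bar w)-F(u)\lesssim\frac{\sqrt d}n+\log(\mathrm ed)\sqrt{\frac{\Pr(f(u)>0)}n}.$$

*Proof.* Independence and convexity give $\mathbb EF(\bar w)-F(u)\le\mathbb ER_n(u)/n$. Apply Theorem 1 at $p=0$ and Jensen's inequality. ∎

### 5.2 Online Inverse Linear Optimization

A user has an unknown utility vector $u\in\mathbb B$. In round $t$, the learner receives a compact action set $\mathcal X_t$ of diameter at most one and recommends $\widehat x_t\in\arg\max_{x\in\mathcal X_t}\langle w_t,x\rangle$. It then sees the user's choice $x_t\in\mathcal X_t$, whose shortfall is $\delta_t:=\max_{x\in\mathcal X_t}\langle u,x-x_t\rangle$.

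**Corollary 12.** *Let $1\le p<2$ and $b>0$. If $\sum_t\delta_t^p\le b$, the learner of Theorem 2 with inputs $g_t:=\widehat x_t-x_t$ satisfies, for every $T\ge1$,*
$$\sum_{t=1}^T\langle u,x_t-\widehat x_t\rangle\lesssim_p\sqrt d+d^{p/4}\sqrt b.$$

*Proof.* The choice of $\widehat x_t$ gives $\langle g_t,w_t\rangle\ge0$. Hence $\langle u,x_t-\widehat x_t\rangle\le\langle g_t,w_t-u\rangle$ and $\langle g_t,u-w_t\rangle\le\delta_t$. Apply Theorem 2. ∎

For example, suppose that $\delta_t\le t^{-\alpha}$ with $1/2<\alpha<1$. Choosing $p\in(1/\alpha,2)$ gives bounded regret relative to the observed actions. The bound of Sakaue (2026, Section 5.2), which depends on $\sum_t\delta_t$, can grow as $T^{(1-\alpha)/2}$ in this case.

## A Minimax Lower Bounds

We prove the three parts of Theorem 3 in Appendices A.1–A.3. Every loss below has minimum zero on $\mathbb B$, so the bounds also hold for shifted losses. We set $\operatorname{sgn}(0):=1$. A sum $S_n$ of $n$ independent uniform signs satisfies $\mathbb E|S_n|\gtrsim\sqrt n$ by Khintchine's inequality.

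### A.1 Lower Bounds with Full Feedback

We evaluate the budget $L_{p,T}$ on the instances of Sakaue (2026, Appendix E). Let $n:=\max\{1,\lfloor b\,d^{p/2-1}/4\rfloor\}$. For each coordinate $i$, present $n$ losses $|\langle e_i,w\rangle-\xi/\sqrt d|$ with fresh uniform signs $\xi$. Let $u_i$ be the majority sign in coordinate $i$ divided by $\sqrt d$.

If $n=1$, then $u$ has zero loss. Otherwise, $L_{p,T}(u)\le nd(2/\sqrt d)^p\le b$. Every prediction has expected loss at least $1/\sqrt d$, so
$$\mathbb ER_T(u)\ge\sqrt d\,\mathbb E|S_n|\gtrsim\sqrt{dn}\gtrsim\sqrt d+d^{p/4}\sqrt b.$$

For $p=0$ and $d\ge2$, let $\triangle_d\subset\mathbb B$ be the probability simplex. For every $T\ge d\log d$, Sakaue (2026, Appendices E.3 and E.4) gives a distribution over indices $i_1,\dots,i_T$ with the following property. On the losses $\frac12\bigl(\langle e_{i_t},w\rangle+\operatorname{dist}(w,\triangle_d)\bigr)$, every learner with full feedback has expected regret $\Omega(\sqrt{T\log d/d})$ against the vertex whose index occurs least often.

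This vertex has nonzero loss in at most $T/d$ rounds. If $b\ge2\log d$, taking $T=\lfloor bd\rfloor$ gives $R^\star_{\rm full}\gtrsim\sqrt{b\log d}$. For smaller $b$, the bound $\sqrt d$ suffices. This proves part 1. ∎

### A.2 Lower Bound with Subgradient Feedback

In the first instance above, the comparator loses about $1/\sqrt d$ in many rounds. We concentrate this loss in a few rounds by adding a centered component to each gradient. That component favors the comparator by about $1/\sqrt d$ in most rounds and costs it a constant in the others. In the favorable rounds, a loss value would reveal $\langle g_t,u\rangle$ exactly, but the subgradient does not.

By part 1, we may assume that $m:=\lfloor\sqrt{d/2}\rfloor\ge2$ and that $b\ge2m$. Rounding down, we may also take $b$ to be an integer. Put
$$n:=\lfloor b/(2m)\rfloor,\qquad T:=m^2n\le mb/2,\qquad\gamma:=1/(4m).$$

**Construction.** We use $m+m^2\le d$ coordinates, written as $\mathbb R^m\times\mathbb R^{m^2}$. Fix a sequence $j_1,\dots,j_T$ containing each element of $\{1,\dots,m^2\}$ exactly $n$ times. Before play, draw independent uniform indices $i^\star,i_1,\dots,i_T\in\{1,\dots,m\}$ and independent uniform signs $\xi_1,\dots,\xi_T$. Define
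$$z_t:=\bigl(e_{i_t}-\tfrac1m\mathbf 1,\ \xi_te_{j_t}\bigr)\qquad\text{and}\qquad u:=\bigl(\tfrac12e_{i^\star},\,y\bigr),\quad\text{where}\quad y_j:=-\gamma\operatorname{sgn}\Bigl(\sum_{t:j_t=j}\xi_t\Bigr).$$
Then $\|z_t\|_2\le\sqrt2$ and $\|u\|_2^2=5/16$. We have $\langle z_t,w_t-u\rangle=M_t+D_t+E_t$, where
$$M_t:=\langle z_t,w_t\rangle,\qquad D_t:=2\gamma-\tfrac12\mathbf 1\{i_t=i^\star\},\qquad E_t:=-\xi_ty_{j_t}\in\{\pm\gamma\}.$$

Let $H_t:=\mathbf 1\{M_t\ge-\gamma\}$, and let $O_t$ indicate that fewer than $b$ of $i_1,\dots,i_{t-1}$ equal $i^\star$. After seeing $w_t$, the environment sets
$$g_t:=\tfrac12O_tH_tz_t,\qquad r_t:=\langle g_t,w_t-u\rangle,\qquad f_t(w):=\bigl[\langle g_t,w-u\rangle+[-r_t]_+\bigr]_+.$$
This loss is convex and $1$-Lipschitz, and $g_t\in\partial f_t(w_t)$. Moreover, $f_t(w_t)=[r_t]_+$ and $f_t(u)=[-r_t]_+$. Hence its minimum is zero, and $R_T(u)=\sum_tr_t$.

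**Budget.** If $O_tH_t=1$, then $M_t+E_t\ge-2\gamma$, so $2r_t\ge-\frac12\mathbf 1\{i_t=i^\star\}$. Thus $f_t(u)\le1/4$, and $f_t(u)$ vanishes unless $O_t=1$ and $i_t=i^\star$. There are at most $b$ such rounds. Hence $L_{p,T}(u)\le b$ on every realization.

**Regret.** Run the learner also on the inputs $\frac12H_tz_t$, with the same randomness. The predictions in this auxiliary run agree with the actual ones as long as $O_t=1$. We may therefore compute $M_t$ and $H_t$ from the auxiliary run, which is independent of $i^\star$.

If $H_t=0$, then $M_t+E_t<0$. Also, $E_t+H_tD_t\le3\gamma$. Hence
$$2r_t\ge O_t(M_t+E_t+H_tD_t)\ge O_tM_t+H_tD_t+E_t-3\gamma(1-O_t).$$
We take expectations of the four terms.

- The vector $z_t$ is centered and independent of $(O_t,w_t)$, so $\mathbb E[O_tM_t]=0$.
- The index $i^\star$ is uniform and independent of $(H_t,i_t)$, so $\mathbb E[H_tD_t]=0$.
- The choice of $y$ gives $\mathbb E\sum_tE_t=\gamma m^2\mathbb E|S_n|\gtrsim m\sqrt n\gtrsim\sqrt{mb}$.
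- The number of rounds with $i_t=i^\star$ has mean and variance at most $b/2$. Chebyshev's inequality gives $\Pr(O_t=0)\le2/b$, so $3\gamma\sum_t\Pr(O_t=0)\le1$.

Thus $2\mathbb ER_T(u)\ge c\,d^{1/4}\sqrt b-1$ for a universal $c>0$. Together with $R^\star_{\rm sub}\gtrsim\sqrt d$, this proves part 2. ∎

### A.3 Unbounded Regret for $p\ge2$

It suffices to use one coordinate. Fix an integer $K\ge1$, and take $n$ so large that $\eta:=\sqrt{b/(4Kn)}\le4^{-K}$. Start with $x_1:=0$. In phase $k=1,\dots,K$, present $n$ losses
$$f(w):=\eta\,\bigl|4^k(w-x_k)-\xi\bigr|$$
with fresh uniform signs $\xi$. These losses are $1$-Lipschitz. Let $s_k$ be the majority sign in the phase, and set $x_{k+1}:=x_k+s_k4^{-k}/2$.

Take $u:=x_{K+1}$. Summing the later increments gives $s_k4^k(u-x_k)\in[1/3,2/3]$. Every loss of $u$ is therefore at most $2\eta\le1$, so $L_{p,T}(u)\le Kn(2\eta)^2=b$.

In phase $k$, we have $f(u)=\eta\bigl(1-\xi4^k(u-x_k)\bigr)$. The expected total loss of $u$ in the phase is thus at most $n\eta-\eta\mathbb E|S_n|/3$. Every prediction has expected loss at least $\eta$. Hence
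$$\mathbb ER_T(u)\gtrsim K\eta\sqrt n\gtrsim\sqrt{Kb}.$$
Letting $K\to\infty$ proves part 3. ∎

### A.4 Necessity of Tuning for $p>1$

The following obstruction is of the same type as the tradeoff between comparators found by Even-Dar et al. (2008).

**Proposition 13.** *Let $p>1$ and $d=1$. For no constant $C$ can a learner, even with full feedback, guarantee $R_T(u)\le C\bigl(1+\sqrt{L_{p,T}(u)}\bigr)$ on every realization for all $u$ and $T$.*

*Proof.* Suppose that such a learner exists. Fix positive integers $n$ and $m$, and let $T:=n(m+1)$. In each round, independently present $(1+w)/2$ with probability $1/(m+1)$ and $(1-w)/(2m)$ otherwise. Every prediction has expected loss $1/(m+1)$, so the learner's expected total loss is $n$.

Let $Q$ count the losses of the first kind. The comparator $u=1$ has $L_{1,T}(u)=L_{p,T}(u)=Q$. The comparator $u=-1$ has $L_{1,T}(u)\le T/m$ and $L_{p,T}(u)\le T/m^p$. The guarantee therefore implies
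$$n\le C+\mathbb E\min\Bigl\{T/m+C\sqrt{T/m^p},\ Q+C\sqrt Q\Bigr\}.$$
Let $m\to\infty$. Then $T/m\to n$ and $T/m^p\to0$, while $Q$ converges in law to a Poisson variable $Q_n$ with mean $n$. We obtain
$$\mathbb E\bigl[n-Q_n-C\sqrt{Q_n}\bigr]_+\le C\qquad\text{for every }n.$$
By the central limit theorem and Fatou's lemma, the left-hand side is at least a positive multiple of $\sqrt n$ for large $n$, a contradiction. ∎
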